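# LP-Based Lifting with an Objective Cutoff Proves Optimality in Polynomially Many Rounds of Primal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal cutting plane algorithm must prove its incumbent optimal with cuts that are tight at the incumbent. We study the tight cuts given by the LP-based lifting of Dey and Richard, allowing any integer combination of the integer variables to be lifted. Consider a rational mixed integer program with a bounded LP relaxation, and an optimal incumbent that is a vertex of this relaxation. We prove that, after an objective cutoff, polynomially many rounds of lifted cuts shrink the relaxation to the incumbent. The polynomial is in the encoding length, and the dimension is not fixed. We also prove that, after the cutoff, a number of lifted cuts depending only on the number of integer variables suffices. Exponentially many rounds can be needed if the cutoff is omitted, or if only tight Chvátal–Gomory cuts are used. The bounds concern the depth and length of certificates, not the time needed to find them.

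Key words: Integer Programming, Primal Cutting Plane Algorithm, Lifting, Split Rank

## 1. Introduction

Cutting plane algorithms solve an integer program (IP) by tightening its linear programming (LP) relaxation. A dual algorithm may place its cuts anywhere. A primal algorithm keeps a feasible solution, the *incumbent*, as a vertex of the relaxation. While it stays at this vertex, all its cuts pass through the incumbent. In particular, once an optimal solution is reached, optimality has to be proved with such *tight* cuts.

Primal algorithms go back to Ben-Israel and Charnes (1962). Glover (1968) and Young (1968) gave simple finitely convergent versions based on Gomory's cuts. Letchford and Lodi (2002) renewed the approach with stronger cuts, and Eisenbrand et al. (2003) showed that separating tight cuts is polynomially equivalent to optimization for 0–1 polytopes. Dey and Richard (2009) showed that the coefficient of a general integer variable in a cut can be improved by solving a single LP over all the constraints. With this lifting, Glover's algorithm remained finite and proved optimality far more often in their experiments. Their convergence proof gives no estimate of the work involved.

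Much more is known when cuts need not be tight. Cook et al. (1987) bounded the length of cutting plane proofs of infeasibility by a function of the dimension. For mixed 0–1 programs, one round of disjunctive cuts per binary variable suffices; see Balas et al. (1993). Basu et al. (2023) conjectured that polynomially many rounds of the split cuts of Cook et al. (1990) suffice for every pure IP. Bhardwaj and Narayanan (2026a,b) proved this, first in fixed dimension and then in general, with $O((L+1)^9)$ rounds for input length $L$.

This last theorem does not carry over to tight cuts. A tight cut removes entire rays emanating from the incumbent, and it cannot shorten a ray. An integer point just beyond the end of a ray can then keep that ray in the relaxation for exponentially many rounds, already with three variables.

In this paper we show that the objective cutoff removes this obstacle. Suppose that the relaxation is a rational polytope and that the incumbent is an optimal vertex. Then, after the cutoff, polynomially many rounds of LP-based lifting prove optimality, in every dimension. Continuous variables are allowed and never need to be lifted. To our knowledge, no polynomial bound was known for tight cuts and general integer variables. We lift arbitrary integer combinations of variables, and a round may contain many cuts, so the result does not bound the pivots of the particular algorithm of Dey and Richard.

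In Section 2, we define lifted cuts and state the results. In Section 3, we prove the polynomial bound. In Section 4, we bound the number of cuts independently of the data, and we show that both the cutoff and the lifting are needed. Section 5 lists open questions.

## 2. Lifting at the incumbent

In Section 2.1, we describe the cuts. In Section 2.2, we describe the effect of one round. In Section 2.3, we introduce the cutoff and state the main results.

Throughout, the incumbent is translated to the origin. Linear functionals are row vectors. We write $\operatorname{cone}(X)$ for the convex cone generated by $X$, with $\operatorname{cone}(\emptyset)=\{0\}$.

### 2.1. Lifted cuts

**Definition 1** Let $K\subseteq\mathbb R^n$ be a rational polytope containing $0$. Let $ax\le 0$ be a rational inequality valid for $K$, and let $p\in\mathbb Z^n$. If $\mu$ is rational and

$$0\le\mu\le\min\{-ax \mid x\in K,\ px=1\}, \tag{1}$$

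where $\min\emptyset=\infty$, then $ax+\mu\,px\le0$ is a *lifted cut* of $K$ for $p$.

This is the lifting of Dey and Richard (2009, Proposition 4), applied to the integer variable $px$ fixed at its value in the incumbent. The case $a=0$ contains the tight Chvátal–Gomory cuts, which are the inequalities $px\le0$ with $\max_K px<1$.

The next proposition identifies lifted cuts with tight split cuts. The connection between coefficient strengthening and split cuts is studied by Andersen and Pochet (2010).

**Proposition 2** A rational inequality $\gamma x\le0$ is a lifted cut of $K$ for $p$ if and only if it is valid for both $K\cap\{px\le0\}$ and $K\cap\{px\ge1\}$.

**Proof** Consider a lifted cut and a point $x\in K$. If $px\le0$, both terms of the cut are nonpositive. If $px\ge1$, then $x/(px)\in K$, and (1) applies.

Conversely, suppose that $\gamma$ is valid for both sets. Then it is nonpositive on $\operatorname{cone}(K)\cap\{px\le0\}$. By Farkas' lemma, $\gamma=a+\mu p$, where $ax\le0$ on $K$ and $\mu\ge0$. Validity on $K\cap\{px=1\}$ gives (1). □

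### 2.2. Rounds of lifted cuts

From now on, $0$ is a vertex of $K$.

**Definition 3** A *round* adds finitely many lifted cuts of the current polytope. Let $\mathcal R_r$ be the family of polytopes obtainable from $K$ in $r$ rounds. We define

$$C_r=\bigcap_{R\in\mathcal R_r}\operatorname{cone}(R),\qquad K_r=K\cap C_r .$$

The cones $C_r$ are closed, pointed and decreasing in $r$, and $C_r=\operatorname{cone}(K_r)$. By Proposition 2, two derivations can be merged round by round. Hence $\mathcal R_r$ is closed under finite intersections.

**Proposition 4** Let $p\in\mathbb Z^n$.

1. Every $x\in C_{r+1}$ can be written as $x=u+v$, where $u\in C_r$, $pu\le0$ and $v\in\operatorname{cone}(K_r\cap\{py\ge1\})$.
2. If $px<1$ on $K_r$, then $px\le0$ on $C_{r+1}$.
3. If $C_r=\{0\}$, then $\{0\}\in\mathcal R_r$.

**Proof** For $R\in\mathcal R_r$, let $Z_R$ be the set of $v\in\operatorname{cone}(R\cap\{py\ge1\})$ such that $x-v\in\operatorname{cone}(R)\cap\{py\le0\}$. If $Z_R$ were empty, a rational inequality would separate $x$ from the sum of these two cones. It would be a lifted cut of $R$, contradicting $x\in C_{r+1}$.

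Each $Z_R$ is compact because $\operatorname{cone}(K)$ is pointed, and $Z_{R\cap R'}\subseteq Z_R\cap Z_{R'}$. Thus the sets $Z_R$ have a common point $v$. This point lies in $C_r\cap\operatorname{cone}(K\cap\{py\ge1\})$, which equals $\operatorname{cone}(K_r\cap\{py\ge1\})$. This proves part 1.

In part 2, the vector $v$ must be $0$. For part 3, intersect the cones $\operatorname{cone}(R)$ with the unit sphere and use compactness. □

### 2.3. Objective cutoff and main results

**Theorem 5** Let $K\subseteq\mathbb R^n$ be a rational polytope that has $0$ as a vertex and contains no other integer point. Let $L\ge2$ bound $n$ and the encoding length of each vertex of $K$. Then $L^{O(1)}$ rounds of lifted cuts reduce $K$ to $\{0\}$. The exponent is an absolute constant.

**Theorem 6** There is a function $f$ such that every polytope $K\subseteq\mathbb R^n$ as in Theorem 5 can be reduced to $\{0\}$ by successively adding at most $f(n)$ lifted cuts.

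To apply these theorems, consider the mixed integer program

$$\min\{cx \mid x\in P,\ x_1,\dots,x_n\in\mathbb Z\}, \tag{2}$$

where $c$ is rational and $P\subseteq\mathbb R^m$ is a rational polytope having the incumbent $0$ as a vertex. In Definition 1, the vector $p$ is now supported on the integer variables.

Fix $\Delta>0$, of polynomial encoding length, such that the optimal value is either $0$ or at most $-\Delta$. Such a number can be computed in advance, because (2) has an optimal solution of polynomial encoding length. For a pure IP with integral $c$, take $\Delta=1$. The *weak* and the *strict cutoff* replace $P$ by

$$K^{w}=P\cap\{cx\le0\}\qquad\text{and}\qquad K^{s}=P\cap\operatorname{cone}(P\cap\{cx\le-\Delta\}).$$

The weak cutoff is a single tight inequality. The strict cutoff is one preliminary round of tight inequalities. Each of these is certified by an LP over $P\cap\{cx=-\Delta\}$, so the objective plays the role of the lifted variable. If the incumbent is not optimal, both cutoffs retain all optimal solutions. Reducing either polytope to $\{0\}$ therefore proves optimality.

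**Corollary 7** Assume that $0$ is optimal for (2) and $K=K^s$, or that $0$ is the unique optimal solution and $K=K^w$. Then $K$ can be reduced to $\{0\}$ by a number of rounds of lifted cuts that is polynomial in the encoding length of (2). It can also be reduced to $\{0\}$ by at most $f(n)$ lifted cuts. In both derivations, the lifted cuts involve only the integer variables.

**Proof** In both cases, $0$ is the only point of $K$ whose first $n$ coordinates are integers. Hence $0$ is the only integer point of the projection $K'$ of $K$ onto these coordinates.

Suppose that $0$ is the midpoint of two nonzero points of $K'$. The midpoint of two preimages in $K$ projects to $0$, so it equals $0$. This is impossible because $0$ is a vertex of $P$. Thus $0$ is a vertex of $K'$.

Vertex and facet complexity are polynomially related (Schrijver 1986, Theorem 10.2), so the vertices of $K'$ have polynomial encoding length. Apply Theorems 5 and 6 to $K'$. By Proposition 2, the resulting derivations are also derivations from $K$. They force $x_1=\dots=x_n=0$, which leaves only the origin. □

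## 3. A polynomial bound on the number of rounds

In this section we prove Theorem 5. In Section 3.1, we find short integer functionals for convex bodies without interior integer points. In Section 3.2, we remove a face on which some integer functional is positive and at most $7/4$. In Section 3.3, we remove larger and larger caps by sweeping each of them with faces of this kind. Only polynomially many further rounds are needed each time the volume of the caps doubles.

### 3.1. Short integer functionals

Given an inner product on $\mathbb R^n$, we write $\|\cdot\|$ for its norm and for the dual norm, and $B(z,\varrho)$ for a closed ball. A subscript 2 refers to the standard inner product.

The next proposition is proved in the appendix by the Gaussian method of Banaszczyk (1993). Part 1 is a standard transference statement. In part 2, it is essential that the upper bound is smaller than $2$.

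**Proposition 8** Let $\mathbb R^n$ carry any inner product, and let $\varrho>0$.

1. If $\operatorname{dist}(y,\mathbb Z^n)\ge\varrho$, then some integer functional $p$ satisfies $\|p\|\le4n/\varrho$ and $\operatorname{dist}(py,\mathbb Z)\ge1/6$.
2. Assume that $\varrho\le1$, $\|y\|\le1$, and $\operatorname{dist}(ty,\mathbb Z^n)\ge t\varrho$ for all $t\in[1/10,1]$. Then some integer functional $p$ satisfies $\|p\|\le160n/\varrho^2$ and $1/10\le py\le3/2$.

Let $Q$ be a full-dimensional compact convex set containing $0$. By John's theorem (see Barvinok 2002), there is an inner product for which

$$B\big(q,\tfrac1{2n}\big)\subseteq Q\subseteq B\big(q,\tfrac12\big)$$

for some $q$. We call it *adapted* to $Q$. Then $Q\subseteq B(0,1)$, and every functional $\gamma$ satisfies

$$\frac{\|\gamma\|}{2n}\le\max_{x\in Q}|\gamma x|\le\|\gamma\|,\qquad \max_Q\gamma x-\min_Q\gamma x\ge\frac{\|\gamma\|}{n}. \tag{3}$$

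We use the adapted inner product to identify functionals with vectors. When a subspace $V$ is given, $\bar x$ and $\bar Q$ denote orthogonal projections onto $V$. Thus $\gamma x=\gamma\bar x$ for $\gamma\in V$.

**Corollary 9** Assume that $Q$ has no interior integer point. Let $0<\eta\le1$, and let the subspace $V$ contain all integer functionals of norm at most $2560n^3/\eta^2$.

1. If $z\in V$ and $B(z,\eta)\cap V\subseteq\bar Q$, then some integer functional $\tau\in V$ satisfies $\|\tau\|\le2560n^3/\eta^2$ and $1/10\le\tau z\le3/2$.
2. There is $\beta\in V$ with $\|\beta\|=1$ and $\max_Q\beta x<\eta$. In particular, $V\ne\{0\}$.

**Proof** Choose $w\in Q$ with $\bar w=z+\eta(z-\bar q)$, and let $y=(w+\eta q)/(1+\eta)$. Then $\bar y=z$, and $B(y,\varrho)\subseteq Q$ for $\varrho=\eta/(4n)$. Since $0\in Q$, we also have $B(ty,t\varrho)\subseteq Q$ for $0<t\le1$. Part 2 of Proposition 8 gives $\tau$. It lies in $V$, so $\tau z=\tau y$.

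The conclusion of part 1 is impossible for $z=0$. Hence some point of $B(0,\eta)\cap V$ lies outside $\bar Q$. Separating it from $\bar Q$ gives part 2. □

For the rest of this section, $K\ne\{0\}$ is as in Theorem 5. We enlarge it to

$$K^+=\operatorname{conv}\Big(\{0\}\cup\bigcup_v B_2(v,\delta)\Big),$$

where $v$ ranges over the nonzero vertices of $K$. We claim that, for a suitable $\delta=2^{-L^{O(1)}}\le1$, the body $K^+$ has no interior integer point.

To see this, describe $K$ by integer inequalities $a_ix\le b_i$, each of encoding length $L^{O(1)}$. If $\delta\|a_i\|_2<1$ for all $i$, every integer point of $K^+$ lies in $K$ and therefore equals $0$. Next, add up $n$ linearly independent rows $a_i$ that are tight at $0$. The sum is at most $-2^{-L^{O(1)}}$ at every nonzero vertex. For small enough $\delta$ it is nonpositive on $K^+$, so $0$ is a boundary point of $K^+$.

Fix $U=2^{L^{O(1)}}\ge1$ with $K^+\subseteq B_2(0,U)$. When $y\in K$ is written as a convex combination of vertices, the nonzero vertices have total weight at least $\|y\|_2/U$. Therefore

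$$B_2\big(y,\delta\|y\|_2/U\big)\subseteq K^+\qquad\text{for all }y\in K. \tag{4}$$

### 3.2. Removing a face of small height

On the faces considered next, tight cuts act as slightly narrowed split cuts on a slice without integer points. Repeatedly decomposing a surviving point along splits is a familiar device; compare Owen and Mehrotra (2001). We measure progress with a determinant variant of the universal barrier of Nesterov and Nemirovskii (1994).

**Proposition 10** Let $\sigma x\le0$ on $K_r$, and let $\tau\ne0$ be an integer functional. Assume that $0<\tau x\le7/4$ for every nonzero $x\in K_r$ with $\sigma x=0$. Then $\sigma$ is negative on $C_{r+T}\setminus\{0\}$ for some $T=O\big(n^4\log(2U^2\|\tau\|_2/\delta)\big)$.

**Proof** For $j\ge r$, let $F_j=C_j\cap\{\sigma x=0\}$ and $Y_j=F_j\cap\{\tau x=1\}$. When a point of $F_{j+1}$ is decomposed as in Proposition 4, both parts lie in $F_j$.

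First take $p=\tau$. The part $u$ must vanish, so each ray of $F_{r+1}$ contains a point of $K$ with $\tau x\ge1$. Hence $Y_j\subseteq K$ for $j\ge r+1$. It suffices to show that $Y_{r+T}$ is empty.

For $y$ in the interior of $K^+$, define $s(a,y)=\max_{z\in K^+}a(z-y)$ and

$$\Phi(y)=\max_{a_1,\dots,a_n}\ \ln\frac{|\det(a_1,\dots,a_n)|}{s(a_1,y)\cdots s(a_n,y)},$$

where the maximum is over all bases of functionals. If $y\in Y_{r+1}$, then $\|y\|_2\ge1/\|\tau\|_2$. The standard basis gives a lower bound on $\Phi(y)$, while (4) and Hadamard's inequality give an upper bound:

$$-n\ln(2U)\le\Phi(y)\le n\ln(U\|\tau\|_2/\delta). \tag{5}$$

Let $j\ge r+1$ and $y\in Y_{j+1}$. We will find a point of $Y_j$ at which $\Phi$ is larger by $\Omega(n^{-3})$. By (5), this proves the proposition.

Take a maximizing basis at $y$, scaled so that $s(a_k,y)=1$ for all $k$. Let $a=\sum_k\lambda_ka_k$. Exchanging $a_k$ for $a$ shows that $|\lambda_k|\le s(a,y)$. It follows that $K^+$ contains every $z$ with $\sum_k|a_k(z-y)|\le1$. In the norm $\|w\|^2=\sum_k(a_kw)^2$, the distance from $y$ to $\mathbb Z^n$ is therefore at least $n^{-1/2}$.

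Proposition 8 gives an integer functional $p'$ with $\|p'\|\le4n^{3/2}$ and $\operatorname{dist}(p'y,\mathbb Z)\ge1/6$. Since $\tau y=1$, adding an integer multiple of $\tau$ to $p'$ or to $-p'$ gives $p$ with $1/6\le py\le1/2$.

Decompose $y=u+v$ for this $p$. Then $v\ne0$ because $py>0$. The vector $v$ is a multiple of a point $e\in K\cap F_j$ with $pe\ge1$ and $\tau e\le7/4$. So $y^1=v/(\tau v)$ satisfies $py^1\ge4/7$. Consequently $u\ne0$, and $y^0=u/(\tau u)$ satisfies $py^0\le0$.

The point $y$ is a convex combination of $y^0,y^1\in Y_j$. For $i=0,1$,

$$|p'(y^i-y)|=|p(y^i-y)|\ge\tfrac1{14},\qquad\text{so}\qquad\|y^i-y\|\ge\frac1{56n^{3/2}}.$$

Choose $i$ such that the numbers $t_k=a_k(y^i-y)$ have a nonnegative sum. We have $s(a_k,y^i)=1-t_k>0$. Since $-\ln(1-t)\ge t+\frac18\min\{t^2,1\}$ for $t<1$,

$$\Phi(y^i)-\Phi(y)\ \ge\ -\sum_k\ln(1-t_k)\ \ge\ \frac1{8\cdot56^2\,n^3}.\qquad\square$$

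### 3.3. Removing a cap

We fix the parameters

$$N=\Big\lceil n\log_2\frac{4U}\delta\Big\rceil,\quad \theta=\frac1{16n^2},\quad \varepsilon=\frac\theta{3N+1},\quad \eta=\frac{\varepsilon^2}{160},\quad H=\frac{2560n^3}{\eta^2}.$$

Note that $n\le N=L^{O(1)}$.

**Definition 11** For a nonzero real functional $\alpha$, let $Q(\alpha)=\{x\in K^+\mid\alpha x\ge-1\}$. Let $V(\alpha)$ be the span of the integer functionals $p$ with $|px|\le H$ on $Q(\alpha)$. For $j\in\{0,\dots,N\}$, we say that $\alpha$ has *level* $j$ if

1. $\alpha\in V(\alpha)$,
2. $\alpha x\le2-j/N$ on $K^+$,
3. $\operatorname{vol}Q(\alpha)\le2^j\operatorname{vol}B_2(0,\delta/4)$.

Condition 1 lets us work in the projection onto $V(\alpha)$. There, real functionals can be rounded to integer ones with a polynomially bounded error.

**Proposition 12** There is $T=N^{O(1)}$ such that, for every $j$, each functional of level $j$ is negative on $C_{jT}\setminus\{0\}$.

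**Proof** We use induction on $j$. Let $\alpha$ have level $j$, and write $Q=Q(\alpha)$ and $V=V(\alpha)$.

If $\alpha$ is negative at all nonzero vertices of $K$, there is nothing to prove. Otherwise $Q$ contains half of a ball $B_2(v,\delta)$, and so

$$Q\text{ contains a standard ball of radius }\delta/2. \tag{6}$$

This is impossible for $j=0$, which settles the base case.

Let $j\ge1$ and $r=(j-1)T$. We use an inner product adapted to $Q$, and bars denote projections onto $V$. By (3), we have $\|\alpha\|\le3n$, and Corollary 9 applies to $Q$, $V$ and $\eta$.

*Step 1: Smaller caps have already been removed.* We show that

$$\beta\in V,\ \ \|\beta\|\ge\tfrac12,\ \ \max_Q\beta x\le\varepsilon\quad\Longrightarrow\quad(\beta+\theta\alpha)x<0\ \text{ for all }x\in C_r\setminus\{0\}. \tag{7}$$

It suffices to check that $\alpha'=(\beta+\theta\alpha)/(\theta-\varepsilon)$ has level $j-1$. It is nonzero because $\|\theta\alpha\|<1/2$.

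Let $x\in K^+\setminus Q$ and $s=-\alpha x>1$. Then $x/s\in Q$, so $\beta x\le\varepsilon s$ and $\alpha'x\le-s<-1$. Thus $Q(\alpha')\subseteq Q$, and $\alpha'\in V\subseteq V(\alpha')$. This is condition 1.

Let $h=2-j/N$. The functional $\alpha'$ is negative on $K^+\setminus Q$, and on $Q$ it is at most

$$\frac{\varepsilon+\theta h}{\theta-\varepsilon}=h+\frac{1+h}{3N}\le h+\frac1N .$$

This is condition 2.

On $Q(\alpha')$ we have $-3\theta\le\beta x\le\theta$. On $Q$, the range of $\beta$ has length at least $1/(2n)$. The volume of a convex body is at least $1/n$ times its width in a direction times the area of any section orthogonal to that direction. Hence

$$\operatorname{vol}Q(\alpha')\le n\cdot4\theta\cdot2n\cdot\operatorname{vol}Q=\tfrac12\operatorname{vol}Q .$$

This is condition 3, and (7) follows.

*Step 2: A bounded section of the surviving cone.* Call $\beta\in V$ *shallow* if $\|\beta\|=1$ and $\max_Q\beta x\le\varepsilon/2$. By Corollary 9, a shallow functional $\beta_0$ exists.

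Let $x\in C_r\setminus\{0\}$. Applying (7) to $\beta_0$ shows that $\bar x\ne0$. Applying it to $\beta+\frac\varepsilon2\,\bar x/\|\bar x\|$ gives

$$\beta x+\theta\alpha x+\tfrac\varepsilon2\|\bar x\|<0\qquad\text{for every shallow }\beta. \tag{8}$$

Let $\ell=-\frac2\varepsilon(\beta_0+\theta\alpha)\in V$. Then $\|\ell\|\le4/\varepsilon$, and $\ell x>\|\bar x\|$ on $C_r\setminus\{0\}$. For $k\ge r$, the set $Y_k=C_k\cap\{\ell x=1\}$ is thus compact and generates $C_k$. Moreover,

$$\varepsilon/4\le\|\bar y\|\le1\qquad\text{for }y\in Y_k. \tag{9}$$

*Step 3: A local height function.* Let $M=4\theta/\varepsilon\ge16$ and $\omega=1/(100H)$. Consider $x\in C_r\setminus\{0\}$ with $\alpha x\ge-\|\bar x\|/M$, and let $\xi=\bar x/\|\bar x\|$. We construct an integer functional $\tau\in V$ with $\|\tau\|\le H$ and $\tau\xi\ge1/10$ such that

$$y\in K,\ \ \bar y=\rho(\xi+d),\ \ \rho>0,\ \ \|d\|\le\omega\quad\Longrightarrow\quad0<\tau y\le\tfrac74 . \tag{10}$$

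We first verify that

$$B\big(\tfrac\varepsilon4\xi,\tfrac{\varepsilon^2}{16}\big)\cap V\subseteq\bar Q. \tag{11}$$

Let $\beta\in V$ have norm one. If $\beta$ is shallow, then (8) gives $\beta\xi\le-\varepsilon/4$, so its maximum over this ball is at most $0\le\max_Q\beta y$. If $\beta$ is not shallow, its maximum over the ball is at most $\varepsilon/2<\max_Q\beta y$. This proves (11).

Let $s$ be the largest number with $s\xi\in\bar Q$, so that $\varepsilon/4\le s\le1$. Put $z=\frac9{10}s\xi+\frac1{10}\cdot\frac\varepsilon4\xi$. By (11) and convexity, $B(z,\eta)\cap V\subseteq\bar Q$. Corollary 9 gives an integer functional $\tau\in V$ with $\|\tau\|\le H$ and $1/10\le\tau z\le3/2$. Hence

$$\tau\xi\ge\tfrac1{10},\qquad s\,\tau\xi\le\tfrac53 .$$

Now let $y$ be as in (10). If $y\in Q$, then $\|\bar y\|\le1$, so $\rho\le2$ and $\alpha y\ge-2(1/M+3n\omega)>-1$. The same estimate holds at every point of the segment $[0,y]$ that lies in $Q$. The segment therefore never meets the hyperplane on which $\alpha$ equals $-1$. So $y\in Q$ in all cases, and $\rho\le2$.

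By (11), the point $b=\frac\varepsilon4\xi-\frac{\varepsilon^2}{16\omega}d$ lies in $\bar Q$. With $\nu=16\rho\omega/\varepsilon^2\le1/100$, we have

$$\frac{\bar y+\nu b}{1+\nu}=\frac{\rho+\nu\varepsilon/4}{1+\nu}\,\xi\in\bar Q .$$

Thus $\rho\le1.01s$. Since $|\tau d|\le1/100$, we obtain

$$0<\tau y\le1.01\cdot\tfrac53+\tfrac2{100}<\tfrac74,$$

which proves (10).

*Step 4: Sweeping the cap.* Define

$$G=n^2H,\qquad J=\Big\lceil\frac{120G}\varepsilon\Big\rceil,\qquad W=\frac{16JH}{\omega^2\varepsilon^2},\qquad\kappa=\frac GW .$$

By (3), the space $V$ has a basis of integer functionals of norm at most $2nH$. Rounding coordinates in this basis shows that every element of $V$ is within distance $G$ of an integer functional in $V$.

By (3) and (6), every functional with $\|\tau\|\le H$ has $\|\tau\|_2\le2H/\delta$. Let $T_0=O(n^4\log(UH/\delta))$ be a bound in Proposition 10 that is valid for all such $\tau$. Put $T_1=J(T_0+2)$.

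Let $\varphi(y)=M\alpha y+\|\bar y\|^2$. For $k\ge r$, let $\varphi_k$ be the maximum of $\varphi$ over $Y_k$, with $\varphi_k=-\infty$ if $Y_k$ is empty. We claim that

$$\varphi_{k+T_1}<0\qquad\text{or}\qquad\varphi_{k+T_1}\le\varphi_k-\kappa. \tag{12}$$

Assume by contradiction that some $x\in Y_{k+T_1}$ has $\varphi(x)\ge0$ and $\varphi(x)>\varphi_k-\kappa$. By (9), we have $\alpha x\ge-\|\bar x\|/M$. Step 3 then provides $\tau$, and $\tau x\ge\varepsilon/40$.

Consider the functional $\lambda=M\alpha+2\bar x-(\|\bar x\|^2+\varphi_k)\ell\in V$. For $y\in Y_k$,

$$\lambda y=\varphi(y)-\varphi_k-\|\bar y-\bar x\|^2 .$$

Choose an integer functional $\sigma_0\in V$ within distance $G$ of $W\lambda-G\ell$. By (9),

$$\sigma_0y\le-W\|\bar y-\bar x\|^2\ \text{ for }y\in Y_k,\qquad\sigma_0x>-W\kappa-2G=-3G. \tag{13}$$

Let $\sigma_i=\sigma_0+i\tau$ for $i=0,\dots,J$. Then $\sigma_0$ is nonpositive on $C_k$, while $\sigma_Jx>0$.

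Suppose that $y\in Y_k$ has $\sigma_iy\ge0$ for some $i$. Then (13) gives $W\|\bar y-\bar x\|^2\le JH$, so $\|\bar y-\bar x\|\le\omega\varepsilon/4\le\omega\|\bar x\|$. Applying (10) to the positive multiples of $y$ that lie in $K$, we conclude that

$$y\in K_k\setminus\{0\}\ \text{ and }\ \sigma_iy\ge0\text{ for some }i\quad\Longrightarrow\quad0<\tau y\le\tfrac74 . \tag{14}$$

Assume now that $i<J$ and that $\sigma_i$ is nonpositive on $C_{k'}$, where $k'\ge k$. We derive the next inequality in three stages.

1. By (14) and Proposition 10, $\sigma_i$ is negative on $C_{k'+T_0}\setminus\{0\}$.
2. Apply part 1 of Proposition 4 with $p=-\sigma_i$. The part $u$ vanishes. So, on every ray of $C_{k'+T_0+1}$, the last point $e$ that belongs to $K$ satisfies $\sigma_ie\le-1$.
3. If such a point has $\sigma_{i+1}e>0$, then (14) gives $\sigma_{i+1}e\le-1+7/4$. Hence $\sigma_{i+1}$ is at most $3/4$ on $K_{k'+T_0+1}$. By part 2 of Proposition 4, it is nonpositive on $C_{k'+T_0+2}$.

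After $J$ repetitions, $\sigma_J$ is nonpositive on $C_{k+T_1}$. This contradicts $\sigma_Jx>0$ and proves (12).

Finally, $\varphi_r\le3nM+1$. Let

$$T=\Big(\Big\lceil\frac{3nM+1}\kappa\Big\rceil+1\Big)T_1 .$$

This number is $N^{O(1)}$ and depends on neither $\alpha$ nor $j$. By (12), $\varphi$ is negative on $Y_{r+T}$. Hence $\alpha$ is negative on $C_{jT}\setminus\{0\}$. □

**Proof of Theorem 5** Apply Corollary 9 to $K^+$ and to the span of the integer functionals of norm at most $H$. It shows that some nonzero integer functional $p$ has $|px|\le H$ on $K^+$.

For $\alpha=p/H$ and for $\alpha=-p/H$, we have $Q(\alpha)=K^+$, and $\alpha$ has level $N$. By Proposition 12, both $p$ and $-p$ are negative on $C_{NT}\setminus\{0\}$. Thus $C_{NT}=\{0\}$, and part 3 of Proposition 4 completes the proof. □

## 4. Number of cuts and lower bounds

In Section 4.1, we prove Theorem 6. In Section 4.2, we show that the polynomial bound fails without the cutoff, and that it fails without lifting.

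### 4.1. A bound that does not depend on the data

Theorem 6 is a counterpart, for tight cuts, of the theorem of Cook et al. (1987). As in their proof, we use induction on faces and rotate cuts from a face to the polytope. We also use the flatness theorem (see Barvinok 2002): a compact convex set without integer points has width bounded by a function of the dimension in some nonzero integer direction.

**Proof of Theorem 6** We use induction on $d=\dim K$. After a unimodular change of variables, we may assume that $K$ is full-dimensional in $\mathbb R^d$. The letter $K$ always denotes the current polytope. As soon as its dimension drops, we finish by induction.

Let $|p|_K=\max_K|px|$. If a nonzero integer functional has $|p|_K<1$, the two cuts $\pm px\le0$ lower the dimension. This covers $d=1$. For $d\ge2$, it remains to bound the number of cuts added while $K$ is full-dimensional and

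$$|p|_K\ge1\quad\text{for all nonzero }p\in\mathbb Z^d. \tag{15}$$

By the flatness theorem, there is an integer $w=w(d)$ with the following property. Let $p$ be primitive, and let $F\subseteq\{px=1\}$ be a polytope without integer points. Then some integer functional $p'$, not parallel to $p$, satisfies $0\le p'x\le w$ on $F$. Define

$$H_0=2560d^3,\quad q_i=(8d^2H_i)^d,\quad\eta_i=\frac1{2q_i},\quad H_{i+1}=\max\Big\{\frac{2560d^3}{\eta_i^2},\,wH_i\Big\}.$$

For $i=0,\dots,d$, let $\Pi_i=\{p\in\mathbb Z^d\mid|p|_K\le H_i\}$.

*One iteration.* Use an inner product adapted to $K$. By Corollary 9, the span of $\Pi_0$ is nonzero. Hence there is a least $i<d$ for which $\Pi_i$ and $\Pi_{i+1}$ have the same span $V$. Corollary 9 also gives $\beta\in V$ with $\|\beta\|=1$ and $\max_K\beta x<\eta_i$.

If $\dim V\ge2$, move $\beta$ towards $-\beta$ on the unit sphere of $V$. By (3), $\max_K(-\beta x)>\eta_i$. In this case we may therefore also assume that $\max_K\beta x>\eta_i/2$ and that $\beta$ is a multiple of a rational functional.

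Write $\beta$ in a basis of $V$ taken from $\Pi_i$. By Dirichlet's theorem, there is an integer $q$ with $1\le q\le q_i$ such that all coordinates of $q\beta$ are within $1/(8d^2H_i)$ of integers. By (3), rounding them gives an integer functional $\sigma\in V$ with $\|\sigma-q\beta\|\le1/4$. Then $\sigma\ne0$ and $\max_K\sigma x\le3/4$. Add the cut $\sigma x\le0$.

By induction, $f(d-1)$ cuts reduce the face $K\cap\{\sigma x=0\}$ to the origin. Let $\gamma x\le0$ be one of them, obtained for the functional $p$. For large $\mu$, the inequality $(\gamma+\mu\sigma)x\le0$ holds at all vertices of $K\cap\{px\le0\}$ and $K\cap\{px\ge1\}$. It is thus a lifted cut of $K$ with the same effect on the face. After these cuts, $\sigma$ is negative on $K\setminus\{0\}$. There are now two cases.

1. Suppose that $\dim V=1$. Let $p$ be the primitive integer functional that is a positive multiple of $-\sigma$. Then $|p|_K\le H_i$ and $K\cap\{px\le0\}=\{0\}$. Choose $p'$ for $F=K\cap\{px=1\}$ as above. By Proposition 2, $p'x\ge0$ and $p'x\le w\,px$ are lifted cuts. After they are added, $p'$ is a new element of $\Pi_{i+1}$.
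2. Suppose that $\dim V\ge2$. On $K\cap\{\sigma x\le-1\}$ we have $q\beta x\le-3/4$. So $\beta x\le0$ is a lifted cut for $-\sigma$. The projection $\bar K$ at the start of the iteration has diameter at most one. Once this cut is added, it has lost at least the fraction $(\eta_i/2)^d$ of its volume.

*Number of iterations.* The sets $\Pi_i$ only grow. By (15) and a packing argument, each has at most $(2H_d+1)^d$ elements. They therefore change a number of times bounded in terms of $d$.

While they do not change, $V$ is fixed and case 2 occurs. Normalize the volume of $\bar K$ so that the projection of $\mathbb Z^d$ has determinant one. This quantity does not depend on the inner product. It is at most $(2H_i)^d$, since $\Pi_i$ spans $V$.

It is also bounded below in terms of $d$. Indeed, it equals the Euclidean volume of $\bar K$ times the determinant of the lattice of integer functionals in $V$. The first factor is bounded below because $\bar K$ contains a ball of radius $1/(2d)$. The second is bounded below by Minkowski's theorem, because (3) and (15) give $\|p\|\ge1$ for all nonzero integer $p$.

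Thus the number of iterations is bounded in terms of $d$, and each uses at most $f(d-1)+3$ cuts. □

### 4.2. The cutoff and the lifting are both needed

In both examples, $h\ge3$ is an integer and the encoding length is $O(\log h)$.

**Proposition 13** Consider the IP of minimizing $x_1+x_2-x_3$ over the integer points of

$$P=\{x\in\mathbb R^3\mid0\le x_3\le hx_1,\ \ x_3\le hx_2,\ \ x_1+x_2\le2-1/h\}.$$

The vertex $0$ is the unique optimal solution. Without a cutoff, at least $h-2$ rounds of lifted cuts are needed to make it optimal for the relaxation.

**Proof** The integer points of $P$ are $0$ and the unit vectors $e_1$ and $e_2$. Let $w_t=(1,1,t)$, so that $w_h\in\operatorname{cone}(P)$.

Suppose that the current relaxation $R$ has $w_t\in\operatorname{cone}(R)$ for an integer $t$ with $2\le t\le h$. Since $e_1,e_2\in R$, the polytope $R$ contains every $x\in P$ with $x_3\le t\min\{x_1,x_2\}$. Let $\gamma x\le0$ be a lifted cut of $R$ for $p$, and let $w=w_{t-1}$. We show that $\gamma w\le0$.

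If $pw\le0$ or $pw\ge2$, apply Proposition 2 to the point $(1-\frac1{2h})w\in R$. Otherwise $pw=1$, and we define $u$ as follows.

- If $p_1\le0$, let $u=e_1/h$.
- If $p_1\ge1$ and $p_2\le0$, let $u=e_2/h$.
- If $p_1,p_2\ge1$, then $p_3\le-1$, and we let $u=w_t/(2h)$.

In each case, $u$ and $w-u$ lie in $R$, with $pu\le0$ and $p(w-u)\ge1$. Hence $\gamma w\le0$.

After $r\le h-3$ rounds, the direction $w_{h-r}$ is therefore still feasible. Its objective value $2-(h-r)$ is negative. □

**Proposition 14** Consider the IP of minimizing $-(h+2)x_1-x_2$ over the integer points of

$$P=\operatorname{conv}\big\{(0,0),\ (\tfrac12,\tfrac h2),\ (\tfrac12,-\tfrac h2),\ (1,\tfrac12)\big\}.$$

The vertex $0$ is the only feasible solution. With either cutoff, where $\Delta=1$, at least $h$ rounds of tight Chvátal–Gomory cuts are needed to make it optimal for the relaxation.

**Proof** Every nonzero vertex has objective value at most $-1$, so neither cutoff changes $P$.

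Suppose that the directions $(1,\pm t)$ are feasible in the current relaxation, where $t$ is an integer with $2\le t\le h$. The relaxation then contains $\frac12(1,\pm t)$ and $(1,\frac12)$. A tight Chvátal–Gomory cut $px\le0$ therefore has $p_1+t|p_2|\le1$ and $p_1+p_2/2<1$.

If $p_2\ne0$, the first inequality gives $p_1+(t-1)|p_2|\le0$. If $p_2=0$, the second gives the same conclusion. So the directions $(1,\pm(t-1))$ survive the round. Starting from $t=h$, the improving directions $(1,\pm1)$ survive $h-1$ rounds. □

## 5. Conclusion

We studied proofs of optimality in which every cut passes through an optimal incumbent that is a vertex of a bounded rational relaxation. After an objective cutoff, LP-based lifting gives proofs of polynomial depth in every dimension. It also gives proofs whose number of lifted cuts depends only on the number of integer variables. Both statements fail without the cutoff, and both fail for tight Chvátal–Gomory cuts. This gives worst-case support to the use of lifting in primal algorithms, and it suggests including the cutoff among the constraints of the lifting LP.

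Three questions remain open. First, our estimates give $O(N^{82})$ rounds, which is certainly not the best exponent that one could hope for. We do not know whether a polynomial in $n$ alone suffices. Second, the function $f$ of Theorem 6 grows very quickly, and a bound of the form $n^{O(n)}$ would be of interest. Third, our results concern certifying an optimal incumbent. They do not bound the work needed to reach one.

## Appendix

**Proposition 8** Let $\mathbb R^n$ carry any inner product, and let $\varrho>0$.

1. If $\operatorname{dist}(y,\mathbb Z^n)\ge\varrho$, then some integer functional $p$ satisfies $\|p\|\le4n/\varrho$ and $\operatorname{dist}(py,\mathbb Z)\ge1/6$.
2. Assume that $\varrho\le1$, $\|y\|\le1$, and $\operatorname{dist}(ty,\mathbb Z^n)\ge t\varrho$ for all $t\in[1/10,1]$. Then some integer functional $p$ satisfies $\|p\|\le160n/\varrho^2$ and $1/10\le py\le3/2$.

**Proof** For any full-rank lattice $\Gamma$ and any vector $u$, Poisson summation gives

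$$\sum_{z\in\Gamma+u}e^{-\pi\|z\|^2/2}\le\frac{2^{n/2}}{\det\Gamma}\sum_{p\in\Gamma^*}e^{-2\pi\|p\|^2}\le2^{n/2}\sum_{z\in\Gamma}e^{-\pi\|z\|^2}.$$

Hence, for $k>0$ and $\zeta=2^{n/2}e^{-\pi k^2/2}$,

$$\sum_{z\in\Gamma+u,\ \|z\|\ge k}e^{-\pi\|z\|^2}\le\zeta\sum_{z\in\Gamma}e^{-\pi\|z\|^2}. \tag{16}$$

Given $s>0$, draw an integer functional $p$ with probability proportional to $e^{-\pi s^2\|p\|^2}$. By (16), $\Pr(\|p\|\ge k/s)\le\zeta$. By Poisson summation,

$$g(z):=\mathbb E\cos(2\pi\,pz)=\frac{\sum_{w\in\mathbb Z^n}e^{-\pi\|z+w\|^2/s^2}}{\sum_{w\in\mathbb Z^n}e^{-\pi\|w\|^2/s^2}} .$$

Pairing $w$ with $-w$ shows that $g(z)\ge e^{-\pi\|z\|^2/s^2}>0$. By (16), $g(z)\le\zeta$ whenever $\operatorname{dist}(z,\mathbb Z^n)\ge ks$.

For part 1, take $k=2\sqrt n$ and $s=\varrho/k$. Then $\zeta<1/100$, $k/s=4n/\varrho$ and $g(y)\le\zeta$. If the conclusion failed, we would have $g(y)\ge(1-\zeta)/2-\zeta>\zeta$, a contradiction.

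For part 2, take $k=4\sqrt{n/\varrho}$ and $s=\varrho/(10k)$. Then $k/s=160n/\varrho^2$, and $g(ty)\le\zeta$ for $1/10\le|t|\le1$. Define

$$I=\int_{-1/10}^{1/10}g(ty)\,dt .$$

Restricting the integral to $|t|\le s/2$ gives $I\ge se^{-\pi/4}\ge s/3$. Moreover, $s\ge\frac1{40}(n/\varrho)^{-3/2}$ and $\zeta\le e^{-24n/\varrho}$. Since $n/\varrho\ge1$, it follows that $\zeta\le I/100$.

Let $S(t)=(\sin\pi t)^2/(\pi t)^2$. The functions $S(t)$ and $\max\{0,1-|t|\}$ are Fourier transforms of each other, and $S(t)\ge0.9$ for $|t|\le0.15$. Since $g$ is positive,

$$\Pr\big(|py|<\tfrac32\big)\ \ge\ \mathbb E\max\big\{0,1-\tfrac23|py|\big\}=\int_{\mathbb R}\tfrac32S\big(\tfrac32t\big)g(ty)\,dt\ \ge\ 1.35\,I .$$

On the other hand,

$$0.9\Pr\big(|py|\le\tfrac1{10}\big)\ \le\ \mathbb E\,S(py)=\int_{-1}^1(1-|t|)\,g(ty)\,dt\ \le\ I+2\zeta\ \le\ 1.02\,I .$$

Therefore $\Pr(1/10<|py|<3/2)\ge0.2\,I>\zeta$. Some $p$ in this event has $\|p\|<k/s$, and either $p$ or $-p$ is as required. □
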